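# Detecting Direct Couplings from Too Few Sequences to Estimate Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact prediction from a multiple sequence alignment requires separating direct couplings from correlations relayed through other positions. In a Potts model with $q$ letters, each coupling is a $q\times q$ table. Estimating one table takes order $q^2$ sequences, and the best guarantees we know for finding the coupled pairs require order $q^4$. We show that order $q$ suffices. For models on $m$ positions with bounded degree and bounded couplings, we give a polynomial-time procedure that controls the family-wise error rate in finite samples. It finds every coupling of root-mean-square size $\alpha$ from
$$O\big((q\sqrt{\log m}+\log m)/\alpha^2\big)$$
sequences. This is optimal in $q$, $m$ and $\alpha$, even when there is no indirect coupling to remove. No condition is placed on letter frequencies, covariance eigenvalues or decay of correlations. The procedure estimates only the indirect part of each pair frequency, which can be learned much faster than the couplings that produce it. It also gives simultaneous confidence intervals for the direct association between all groups of amino acids.

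## 1 Introduction

Residues that touch in a folded protein constrain each other's substitutions, so the corresponding columns of a multiple sequence alignment (MSA) are dependent. Dependence also travels along chains of contacts and links positions that are far apart. Direct Coupling Analysis (DCA) separates the two effects by fitting a Potts model and ranking the fitted couplings (Weigt et al., 2009; Morcos et al., 2011; Ekeberg et al., 2013). The ranking does not say which predictions are significant.

Yang, Ren, Zhou, Jia and Jernigan (2026) point to this lack of inference for the Potts model. Their method, CATParc, instead tests partial canonical correlations between one-hot encoded positions. Three difficulties remain. Zero partial correlation need not coincide with the absence of direct coupling when the contact graph has cycles (Loh and Wainwright, 2013). The theory treats the number of letters as a constant and needs a well-conditioned covariance. Rare amino acids can impair the test, and are trimmed away in their simulations.

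Behind these difficulties lies a basic question: how many sequences does it take to tell direct from indirect coupling? One coupling has $(q-1)^2$ free parameters. That is 400 for amino acids with a gap symbol, 3,600 for codons, and nearly 200,000 if two adjacent residues are treated as one letter. Marginal dependence can be detected from order $q$ sequences (Acharya et al., 2015). Removing the indirect effect appears to require the other couplings first, and so order $q^2$ sequences. We prove that it costs only a constant factor more than detecting marginal dependence.

### 1.1 Data format and notation

The alignment has $N$ independent rows, each distributed as $X\in[q]^m$ with
$$\mathbb P(X=x)\propto\prod_{i}\nu_i(x_i)\,\exp\Big(\sum_{i<j}J_{ij}(x_i,x_j)\Big).\tag{1.1}$$
The $\nu_i$ are arbitrary probability vectors, and $J_{ji}(b,a)=J_{ij}(a,b)$. Letters of probability zero never occur and are ignored. Let $p_i$ be the law of $X_i$, and define the pair density
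$$r_{ij}(a,b)=\frac{\mathbb P(X_i=a,X_j=b)}{p_i(a)p_j(b)}.$$

For tables attached to $(i,j)$, put $\langle D,D'\rangle=\sum_{a,b}p_i(a)p_j(b)D(a,b)D'(a,b)$, with norm $\|\cdot\|$. The *strength* of a coupling is
$$\alpha_{ij}=\min_{u,v}\|J_{ij}(a,b)-u(a)-v(b)\|,$$
a frequency-weighted form of the Frobenius score used in DCA. A coupling of strength zero can be absorbed into $\nu_i,\nu_j$, so we take it to be zero. The pairs with $\alpha_{ij}>0$ form the conditional dependence graph $G$. The neighbors of $i$ in $G$ are denoted by $\partial i$.

### 1.2 Direct and indirect parts of a pair frequency

Fix a position $i$ and write $r_j=r_{ij}$. Given a set $S\not\ni i$ and positive tables $W=(W_k)_{k\in S}$, let
$$f_W(a,x)=\frac{\prod_{k\in S}W_k(a,x_k)}{Z_W(x)},\qquad Z_W(x)=\sum_a p_i(a)\prod_{k\in S}W_k(a,x_k).$$
Suppose the letter at $i$ is redrawn from $p_i(\cdot)f_W(\cdot,X)$. Its pair density with position $j$ becomes
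$$r_j^W=W_j\,\Phi_j(W),\qquad \Phi_j(W)(a,b)=\mathbb E\Big[\frac{\prod_{k\in S\setminus j}W_k(a,X_k)}{Z_W(X)}\,\Big|\,X_j=b\Big],\tag{1.2}$$
where $W_j\equiv1$ for $j\notin S$. We call $W_j$ the direct factor and $\Phi_j$ the indirect factor. If $p_if_W$ is the true law of $X_i$ given all other positions, then $r_j^W=r_j$ for every $j$.

Each $W_k$ enters the indirect factor only through averages over one of its two letters. This suggests the *weak norm*
$$\|D\|_w=\max\Big\{\sup_{|v|\le1}\Big\|\sum_b p_k(b)D(\cdot,b)v(b)\Big\|_{L^2(p_i)},\ \sup_{|u|\le1}\Big\|\sum_a p_i(a)u(a)D(a,\cdot)\Big\|_{L^2(p_k)}\Big\}.$$
It is at most the largest singular value of the frequency-weighted table, and can be far smaller than $\|D\|$. With uniform letters, a table of random signs has $\|D\|=1$ and $\|D\|_w$ of order $q^{-1/2}$. Lemma 1 shows that
$$\|\Phi_j(W)-\Phi_j(W')\|\le C\max_k\|W_k-W'_k\|_w.\tag{1.3}$$
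Sampling errors are of order $\sqrt{q/N}$ in the weak norm, against $\sqrt{q^2/N}$ in $\|\cdot\|$. The indirect factor can therefore be accurate while the couplings are still largely unknown.

### 1.3 Statistical test for direct coupling

We test $H_0:\alpha_{ij}=0$ for all pairs at once. There are three contributions.

1. We give a test that is valid in finite samples, however rare some letters are and however weak the remaining couplings are.
2. We determine the number of sequences needed to find the couplings, up to a constant factor, jointly in alphabet size, protein length and strength.
3. At the same sample size, we obtain confidence intervals showing which groups of amino acids drive each coupling.

### 1.4 Organization and further notation

Section 2 develops the framework and states the results. Section 3 gives the algorithm, and Section 4 discusses its limits. All proofs are in the supplementary material at the end.

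Products, exponentials and logarithms of tables are entrywise. For a tuple of tables, $\|D\|^2=\sum_k\|D_k\|^2$. The positive constants $c,C$ may change between occurrences. They depend only on the degree bound $\Delta$ and the coupling bound $\lambda$ of Section 2.2.2. "Bounded" means bounded by such a constant.

## 2 Statistical framework for inferring direct couplings

### 2.1 Estimation procedure

Fix $i$ and a candidate neighborhood $S$ with $|S|\le\Delta$. As parameters we take the logarithms $\theta=(\theta_k)_{k\in S}$ of the indirect factors, with entries in $[-42\lambda,42\lambda]$. They define the direct factors
$$W_k^\theta=r_ke^{-\theta_k}.\tag{2.1}$$
The entries of $W_k^\theta$ lie in $[1/K,K]$, where $K=e^{46\lambda}$. We never compute $W^\theta$, because $r_k$ is unknown. By (1.2), it reproduces the pair density $r_k$ exactly when $\Phi_k(W^\theta)=e^{\theta_k}$. Both sides of this equation can be evaluated from few sequences.

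A *round* at $\theta$ uses two fresh batches of $n'$ sequences each.

**(a)** From the first batch, compute the empirical frequencies $\hat p_j$ and pair densities $\hat r_k$. Let $\|\cdot\|_{\hat p}$ and $\|\cdot\|_{\hat w}$ be the two norms with $\hat p$ in place of $p$. For each $k\in S$, choose $\hat W_k$ with entries in $[1/K,K]$ to minimize
$$\|\hat W_k-\hat r_ke^{-\theta_k}\|_{\hat w},\tag{2.2}$$
up to a factor 2 and an additive error $1/n'$. Let $\hat Z$ be $Z_{\hat W}$ with $\hat p_i$ in place of $p_i$.

**(b)** For each $j\ne i$, let $\hat\Phi_j(a,b)$ be the average of $\prod_{k\in S\setminus j}\hat W_k(a,X_k)/\hat Z(X)$ over the second-batch sequences with $X_j=b$. Set it to 1 if there are none.

Each sequence in (b) contributes to every $a$ at once, so the averaging error is also of order $\sqrt{q/n'}$.

Different values of $\theta$ can give the same conditional law. To remove this freedom, decompose a tuple of tables as $D_k=\bar D_k+u_k(a)+v_k(b)$, where
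$$v_k(b)=\sum_ap_i(a)D_k(a,b),\qquad u_k(a)=\sum_bp_k(b)\{D_k(a,b)-v_k(b)\}.$$
The table $\bar D_k$ has zero row and column means. In particular $\alpha_{ij}=\|\bar J_{ij}\|$. With $\bar u=|S|^{-1}\sum_ku_k$, define
$$(\Pi D)_k=v_k(b)+u_k(a)-\bar u(a).$$
Then $\Pi$ is an orthogonal projection, and adding $\Pi D$ to $\log W$ leaves $f_W$ unchanged. Let $\hat\Pi$ be its version with $\hat p$. After a round, we update
$$\theta_k\leftarrow\operatorname{clip}\Big[\theta_k-\gamma\big\{1-e^{-\theta_k}\hat\Phi_k+\kappa(\hat\Pi\theta)_k\big\}\Big].\tag{2.3}$$
Here clip truncates entries to $[-42\lambda,42\lambda]$, and $\gamma,\kappa$ are small constants.

The term $1-e^{-\theta_k}\Phi_k$ is the gradient of the population negative log-pseudolikelihood, in the inner product weighted by the joint law of $(X_i,X_k)$. We cannot estimate that law accurately. We do not need to, since neither the gradient step nor the clipping refers to it.

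### 2.2 Testing framework for contact prediction

#### 2.2.1 A statistic for sparse tables

If $S=\partial i$, then $r_j$ should be close to $\hat\Phi_j$ for every $j\notin S\cup\{i\}$. Most cells of the observed table may be empty. We therefore use a weighted form of the two-sample statistic of Chan et al. (2014).

Let $n$ be the batch size of the last round, let $t\ge1$, and put
$$\omega=q\sqrt t+t,\qquad \tilde p_j=\hat p_j+\frac{\omega}{qn}.$$
Form two count tables, indexed by cells $z=(a,b)$, from fresh sequences.

- For $N^+$, take a Poisson$(n)$ number of sequences and count the values of $(X_i,X_j)$.
- For $N^-$, take a Poisson$(K^{2\Delta}n)$ number of pairs of sequences. Read $a$ at position $i$ of the first and $b$ at position $j$ of the second. Count $(a,b)$ with probability $\hat\Phi_j(a,b)/K^{2\Delta}$.

With $M_z=N_z^++N_z^-$, define
$$T_j=\sum_{z:M_z>0}w_z\frac{(N_z^+-N_z^-)^2-M_z}{M_z},\qquad w_z=\min\Big\{\frac\omega t,\ \max\Big(1,\frac1{n\tilde p_i(a)\tilde p_j(b)}\Big)\Big\}.\tag{2.4}$$
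The weights restore the contribution of rare letters. Their cap prevents a few chance coincidences from dominating.

We *accept* $S$ for position $i$ if
$$n\|\hat\Phi_k-e^{\theta_k}\|_{\hat p}^2\le C_1\omega\quad(k\in S),\qquad T_j\le C_1\omega\quad(j\notin S\cup\{i\}).\tag{2.5}$$
We report $(i,j)$ if some set is accepted for $i$ and every such set contains $j$. The reported pairs form $\hat G$.

#### 2.2.2 Main results

**Assumption 1.** Every position has at most $\Delta$ neighbors in $G$, where $\Delta\ge1$.

**Assumption 2.** For every $i$, $\sum_j\max_{a,b}|J_{ij}(a,b)|\le\lambda$.

The first assumption reflects the limited number of residues that can touch a given one. The second is the usual width condition, except that it leaves the single-site terms $\nu_i$ free. Positions may be almost perfectly conserved. Any fixed $\lambda$ is allowed, including values that produce long-range order. For a level $\beta\in(0,1/2]$, put
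$$\varepsilon^2=\frac{q\sqrt{\log(m/\beta)}+\log(m/\beta)}{N}.$$

**Theorem 1.** *There is a constant $C=C(\Delta,\lambda)$ such that the following holds for all $q,m\ge2$ and $N\ge1$. Under Assumptions 1–2, with probability at least $1-\beta$, Algorithm 1 returns a graph with*
$$\{(i,j):\alpha_{ij}>C\varepsilon\}\ \subseteq\ \hat G\ \subseteq\ G.$$
*Its running time is $m^{\Delta+2}\operatorname{poly}(q,N)$.*

The right inclusion is family-wise error control, and it needs no minimal signal strength. If all nonzero strengths are at least $\alpha$, then $O((q\sqrt{\log m}+\log m)/\alpha^2)$ sequences give $\hat G=G$ with probability at least $1-1/m$.

**Theorem 2.** *Let $0<\alpha\le\lambda$ and $q,m\ge2$.*

*(a) Suppose $N\alpha^2\le(q\sqrt{\log m}+\log m)/6$. Take any procedure with family-wise error at most $\beta$ under Assumptions 1–2. There is a model whose only coupling has strength $\alpha$ and is reported with probability at most $\beta+m^{-1/4}$.*

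*(b) For every estimator $\hat J$, there is a model whose only coupling is $J_{12}$, of strength $\alpha$, such that*
$$\mathbb E\|\hat J-\bar J_{12}\|^2\ge\alpha^2\big(1-3\alpha\sqrt N/q\big).$$

Part (a) shows that Theorem 1 is minimax optimal up to the constant. Its models have a single edge, so the presence of indirect coupling does not change the rate. By part (b), no estimator of a coupling does appreciably better than the zero table when $N\alpha^2\ll q^2$. Throughout the range
$$q\sqrt{\log m}+\log m\ \ll\ N\alpha^2\ \ll\ q^2,$$
the graph can be recovered exactly although its couplings cannot be estimated.

**Remark 1.** The linear rate depends on the pairwise form of (1.1). The proof of Theorem 2(a), applied to $2\times2\times2$ blocks, shows that detecting a three-position interaction requires $N\alpha^2$ of order at least $q^{3/2}$. No test sensitive to arbitrary conditional dependence can match Theorem 1.

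#### 2.2.3 Comparison with other approaches

Klivans and Meka (2017) learn Potts models of bounded width with a number of samples polynomial in $q$. Wu et al. (2019) improve this to $O(q^4\log(mq)/\eta^4)$, where each centered coupling has an entry of size at least $\eta$; see also Vuffray et al. (2020). These methods estimate the tables and then threshold them. They need no degree bound and run in time nearly quadratic in $m$, but they require bounded single-site terms. Under that requirement $\alpha_{ij}\ge c\eta/q$. For bounded degree, Theorem 1 therefore improves their sample bound under their own notion of signal as well. Yang et al. (2018) give asymptotic edge tests in pairwise exponential families with scalar edge parameters.

In distribution testing, the square root of the logarithm is known for marginal independence (Diakonikolas et al., 2021). Unrestricted conditional independence is harder: three variables with $q$ values each already require order $q^{7/4}$ observations (Canonne et al., 2018).

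Several of our ingredients are borrowed.

- The search over neighborhoods follows Bresler et al. (2008).
- Fitting a null model and then testing against it follows Acharya et al. (2015).
- Inequality (1.3) is a counting lemma of the kind used with weak regularity (Frieze and Kannan, 1999). Step (2.2) resembles the dense models of Trevisan et al. (2009).
- Update (2.3) is related to iterative scaling (Darroch and Ratcliff, 1972).
- The lower bound uses the perturbations of Paninski (2008).

The new step is to fit and certify the model (2.1) through its indirect factors alone.

### 2.3 Identifying amino acid groups relevant to a coupling

Yang et al. (2026) also ask which amino acids, or classes of amino acids, account for a contact. DCA describes a coupling by its *direct distribution* $P^{\rm dir}_{ij}$ (Weigt et al., 2009). This is the unique distribution with marginals $p_i,p_j$ obtained by rescaling the rows and columns of $e^{J_{ij}}$. It equals $p_i\otimes p_j$ exactly when $\alpha_{ij}=0$.

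Take any set $S$ accepted for $i$, and the table $\hat W_j$ from its last round, with $\hat W_j\equiv1$ if $j\notin S$. Rescale its rows and columns to obtain a distribution $\hat P_{ij}$ with marginals $\hat p_i,\hat p_j$.

**Theorem 3.** *Under Assumptions 1–2, with probability at least $1-\beta$, the conclusion of Theorem 1 holds together with*
$$\max_{i\ne j}\ \max_{A,B\subseteq[q]}\big|\hat P_{ij}(A\times B)-P^{\rm dir}_{ij}(A\times B)\big|\le C\varepsilon.$$

The bound covers all $4^q$ pairs of groups, so the groups and the positions may be chosen after seeing the data. For example, one can test whether a direct coupling favors a positive charge at $i$ together with a negative charge at $j$.

## 3 Implementation

The constants $c_0,C_0,C_1,\gamma,\kappa$ and $\varrho\in(0,1)$ depend only on $(\Delta,\lambda)$ and are fixed in the proofs.

> **Algorithm 1.**
>
> **Step 1: Set-up.** Put $t=(\Delta+2)\log m+\log(C_0/\beta)$, $\omega=q\sqrt t+t$ and $n=\lfloor c_0N\rfloor$. If $n<\omega$, return the empty graph. Otherwise put $H=\lceil\log n/\log(1/\varrho)\rceil$.
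>
> **Step 2: Fitting.** For each $i$ and each $S\not\ni i$ with $|S|\le\Delta$:
>
> (i) Start from $\theta=0$. For $h=H,H-1,\dots,1$, run a round with batch size $\lceil n\varrho^h\rceil$ and apply (2.3).
>
> (ii) Run a last round with batch size $n$, without updating $\theta$.
>
> **Step 3: Inference.** Compute (2.4), apply (2.5), and return $\hat G$.

Different rounds and the two count tables use disjoint sets of sequences. The same division serves every $(i,S,j)$. We reserve eight times the mean for each Poisson draw, and return the empty graph if a reserve runs out. The total is at most $Cn$ sequences, which determines $c_0$.

Problem (2.2) reduces to a semidefinite program. Each of the two terms in the squared weak norm has the form $\max_{v\in\{\pm1\}^q}\|Mv\|_2^2$, with the matrix $M$ affine in $\hat W_k$. By Nesterov (1998), the quantity
$$\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ \Lambda\succeq M^TM\}$$
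lies between this maximum and $\pi/2$ times it. By a Schur complement, the constraint is a linear matrix inequality in $(\Lambda,M)$. So (2.2) can be solved to the required accuracy in polynomial time. There are at most $m^{\Delta+2}$ triples $(i,S,j)$, which gives the stated running time.

## 4 Conclusions and discussion

Direct coupling in a Potts model can be detected at the same rate as marginal dependence. The part of a coupling that is expensive to estimate is nearly averaged away when its effect passes through another position. It therefore need not be known in order to remove indirect correlations.

The result concerns rates. Our constants grow exponentially with $\lambda\Delta$, the thresholds are conservative, and we do not claim that Algorithm 1 outperforms CATParc on present alignments. It requires upper bounds on $\Delta$ and $\lambda$. Like the theory for CATParc, it treats sequences as independent. Two questions remain open: whether the same rate can be reached in time nearly quadratic in $m$, and whether Assumption 1 can be dropped.

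## SUPPLEMENTARY MATERIAL

### A. Population inequalities

Given all other positions, the probability of $X_i=a$ is within a factor $e^{2\lambda}$ of $\nu_i(a)$. By averaging, the same holds given any subset of them, including the empty set. Let $\rho_A$ be the density of $X_A$ with respect to $\bigotimes_{k\in A}p_k$. The chain rule gives
$$|\log(\nu_i/p_i)|\le2\lambda,\qquad|\log r_{ij}|\le4\lambda,\qquad|\log\rho_A|\le4\lambda|A|.\tag{A.1}$$

**Lemma 1.** *If $|S|\le\Delta$ and $\log W,\log W'$ are bounded, then (1.3) holds for every $j\ne i$.*

*Proof.* By changing one table at a time, we may assume that $W,W'$ differ only at $k$. Put $D=W_k-W'_k$.

First change the denominator in (1.2). With $x_{S\setminus k}$ fixed,
$$Z_W(x)-Z_{W'}(x)=\sum_ap_i(a)u(a)D(a,x_k)$$
for a bounded function $u$. Its $L^2(p_k)$ norm is at most $C\|D\|_w$. By (A.1), $\mathbb E\{Z_W(X)-Z_{W'}(X)\}^2\le C\|D\|_w^2$. Both denominators are bounded below. Jensen's inequality then shows that exchanging them changes $\Phi_j$ by at most $C\|D\|_w$ in norm.

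If $k=j$, the numerator does not change. Otherwise its change contributes
$$\sum_{x_{S\setminus\{j,k\}}}\ \prod_{l\in S\setminus\{j,k\}}p_l(x_l)W_l(a,x_l)\ \sum_{x_k}p_k(x_k)D(a,x_k)\frac{\rho_{S\cup\{j\}}(x)}{Z_{W'}(x)},\qquad x_j=b.$$
Fix $b$ and $x_{S\setminus\{j,k\}}$. The last fraction is a bounded function of $x_k$ that does not involve $a$. The inner sum therefore has $L^2(p_i)$ norm at most $C\|D\|_w$. The factors $W_l$ are bounded, so Minkowski's inequality finishes the proof. ∎

**Lemma 2.** *Let $1\le|S|\le2\Delta$, let $\log W,\log W'$ be bounded, and put $D=\log W-\log W'$. Then*
$$\sum_{k\in S}\langle r_k^W-r_k^{W'},D_k\rangle\ge c\|(I-\Pi)D\|^2,\qquad \max_k\|\bar D_k\|\le C\max_k\|r_k^W-r_k^{W'}\|.$$

*Proof.* Write $D(a,x)=\sum_kD_k(a,x_k)$. The sum in the statement equals
$$\mathbb E\sum_ap_i(a)(f_W-f_{W'})(a,X)D(a,X)=\int_0^1\mathbb E\operatorname{Var}_sD(\cdot,X)\,ds.\tag{A.2}$$
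Here $\operatorname{Var}_s$ is the variance over $a$ drawn from $p_i(\cdot)f_{W'e^{sD}}(\cdot,X)$. Both $f_{W'e^{sD}}$ and $\rho_S$ are bounded below. Hence (A.2) is at least $c$ times the same expected variance under the product of the marginals.

Under that product, the functions $\bar D_k(a,x_k)$ and $\bar u(a)$ are mutually orthogonal and centered in $a$. The expected variance is
$$\sum_k\|\bar D_k\|^2+|S|^2\|\bar u\|^2\ \ge\ \sum_k\|\bar D_k+\bar u\|^2=\|(I-\Pi)D\|^2.$$
This proves the first inequality.

The sum $\sum_k(\Pi D)_k(a,x_k)$ does not depend on $a$. So the left side of (A.2) is unchanged when its factor $D$ is replaced by $(I-\Pi)D$. Cauchy–Schwarz now gives $\|(I-\Pi)D\|\le C\max_k\|r_k^W-r_k^{W'}\|$, and the second inequality follows. ∎

### B. Accuracy of one round

Consider $n$ independent copies of $Y\in[q]$, with law $p$ and empirical law $\hat p$. Call a letter *short* if $\hat p(a)<p(a)/2$, and *long* if $\hat p(a)>2p(a)$. For $t\ge1$, put $\delta^2=(q+t)/n$.

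**Lemma 3.** *Each of the following holds with probability at least $1-Ce^{-t}$.*

*(a) $\|\hat p-p\|_1\le C\delta$, and the short and long letters have total mass at most $C\delta^2$ under both $p$ and $\hat p$.*

*(b) $\sum_{a\text{ short}}(np(a))^2\le C(q+t^2)$.*

*(c) Suppose the observations are independent copies of $(Y,\xi)$, with $\xi$ in the unit ball of a Euclidean space. Let $\hat\xi(a)$ be the sample mean of $\xi$ on $\{Y=a\}$. Then $\sum_a\hat p(a)\|\hat\xi(a)-\mathbb E[\xi\mid Y=a]\|^2\le C\delta^2$.*

*Proof.* (a) For a fixed $A\subseteq[q]$, Chernoff's bounds give
$$\mathbb P\{\hat p(A)<p(A)/2\}\le e^{-np(A)/8},\qquad \mathbb P\{\hat p(A)\ge\max(2p(A),y)\}\le e^{-ny/6}.\tag{B.1}$$
Take a union bound over the $2^q$ sets, and apply it to the sets of short and of long letters. The $\ell_1$ bound follows in the same way from Hoeffding's inequality.

(b) Letters with $np(a)<1$ contribute at most $q$. For $h\ge0$, let $k_h$ count the short letters with $2^h\le np(a)<2^{h+1}$. By (B.1),
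$$\mathbb P(k_h\ge k)\le(eq/k)^ke^{-k2^h/8}\le e^{-k2^h/16}\qquad\text{for }k\ge eq\,e^{-2^h/16}.$$
Outside an event of probability $\sum_he^{-t-h}$, every $h$ therefore satisfies either $k_h\le eq\,e^{-2^h/16}$ or $1\le k_h\le16(t+h)2^{-h}$. The second case forces $2^h\le Ct$. Summing $4^{h+1}k_h$ gives the claim.

(c) Condition on the $Y$'s. For the observed letters, the variables $\zeta_a=\sqrt{n\hat p(a)}\,\|\hat\xi(a)-\mathbb E[\xi\mid Y=a]\|$ are independent with means at most 1. The bounded-differences inequality gives $\mathbb P(\zeta_a>1+s)\le e^{-s^2/2}$. Hence $\mathbb Ee^{\zeta_a^2/8}\le C$, and Markov's inequality gives $\sum_a\zeta_a^2\le C(q+t)$. ∎

When (a) holds at both positions, all bounded tables $D$ satisfy
$$\|D\|\le2\|D\|_{\hat p}+C\delta,\qquad\|D\|_w\le2\|D\|_{\hat w}+C\delta.\tag{B.2}$$
The same inequalities hold with true and empirical norms exchanged. For the first, separate the short and long letters. For the second, do this in the outer sum and use the $\ell_1$ bound in the inner sum.

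**Lemma 4.** *Fix any $S$ with $|S|\le\Delta$ and any $\theta$ with entries in $[-42\lambda,42\lambda]$. Run a round with batch size $n$. For each $j\ne i$, with probability at least $1-Ce^{-t}$,*
$$\max_{k\in S}\|\hat W_k-W_k^\theta\|_w+\|\hat\Phi_j-\Phi_j(W^\theta)\|+\|\hat\Pi\theta-\Pi\theta\|\le C\delta.$$

*Proof.* For $v\in\{\pm1\}^q$,
$$\mathbb E\big[v(X_k)e^{-\theta_k(X_i,X_k)}\mid X_i=a\big]=\sum_bp_k(b)W_k^\theta(a,b)v(b).$$
The corresponding sample mean is $\sum_b\hat p_k(b)\hat r_k(a,b)e^{-\theta_k(a,b)}v(b)$. Apply Lemma 3(c), with $t+q$ in place of $t$, to all $2^q$ sign vectors. By convexity these control every $|v|\le1$. Replacing $p_k$ by $\hat p_k$ in the display costs $C\delta$. Repeating with the two positions exchanged gives
$$\|W_k^\theta-\hat r_ke^{-\theta_k}\|_{\hat w}\le C\delta.$$
The table $W_k^\theta$ is feasible in (2.2). The triangle inequality and (B.2) give $\|\hat W_k-W_k^\theta\|_w\le C\delta$. By Lemma 1, $\|\Phi_j(\hat W)-\Phi_j(W^\theta)\|\le C\delta$.

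Now condition on the first batch. Apply Lemma 3(a,c) to the second, with $Y=X_j$ and the bounded vector
$$\xi=\prod_{k\in S\setminus j}\hat W_k(\cdot,X_k)/\hat Z(X)\in L^2(p_i).$$
Since $|\hat Z-Z_{\hat W}|\le C\|\hat p_i-p_i\|_1$ everywhere, we obtain $\|\hat\Phi_j-\Phi_j(\hat W)\|\le C\delta$. The bound for $\hat\Pi$ follows from the $\ell_1$ bounds on the marginals. ∎

### C. Convergence for the true neighborhood

**Lemma 5.** *Let $S=\partial i\ne\emptyset$. There is a $\theta^*$ with entries in $[-42\lambda,42\lambda]$ such that $W^{\theta^*}$ gives the true conditional law of $X_i$. For suitable $\kappa,\gamma,\varrho$, the final $\theta$ in Algorithm 1 satisfies $\|\theta-\theta^*\|\le C\delta$ with probability at least $1-Ce^{-t}$.*

*Proof.* The true law corresponds to $\theta_k^0=\log r_k-J_{ik}-|S|^{-1}\log(\nu_i/p_i)$. Its entries are at most $7\lambda$ in absolute value by (A.1). Put $\theta^*=(I-\Pi)\theta^0$. This gives the same law and satisfies $\Pi\theta^*=0$. It lies in the required range because $\|\Pi D\|_\infty\le5\|D\|_\infty$.

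Introduce the inner product
$$(D,D')_*=\sum_{k\in S}\langle r_kD_k,D'_k\rangle.$$
Its norm is equivalent to $\|\cdot\|$. Put $g_k(\theta)=1-e^{-\theta_k}\Phi_k(W^\theta)$ and $D=\theta-\theta^*$. Then $r_kg_k(\theta)=r_k-r_k^{W^\theta}$ and $\log W^\theta-\log W^{\theta^*}=-D$. By Lemma 2, there is a constant $\kappa>0$ with
$$(g(\theta),D)_*\ge\kappa\|(I-\Pi)D\|_*^2.$$
Also $(\Pi D,D)_*\ge\frac12\|\Pi D\|_*^2-\frac12\|(I-\Pi)D\|_*^2$. Since $\Pi\theta=\Pi D$, the field $V=g(\theta)+\kappa\Pi\theta$ satisfies
$$(V,D)_*\ge\frac\kappa2\big(\|\Pi D\|_*^2+\|(I-\Pi)D\|_*^2\big)\ge\frac\kappa4\|D\|_*^2.$$

We have $g(\theta^*)=0$ and $\|\cdot\|_w\le\|\cdot\|$. Lemma 1 therefore gives $\|V\|_*\le C_2\|D\|_*$ for a constant $C_2\ge\kappa$. With $\gamma=\kappa/(4C_2^2)$,
$$\|D-\gamma V\|_*\le\varrho\|D\|_*,\qquad\varrho^2=1-\frac{\kappa^2}{16C_2^2}.$$
Clipping moves no entry farther from $\theta^*$, so it does not increase this distance.

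Condition on the earlier rounds and apply Lemma 4 to round $h$, with $t+h$ in place of $t$. The field used in (2.3) is within $C\{(q+t+h)/(n\varrho^h)\}^{1/2}$ of $V$, except with probability $Ce^{-t-h}$. Summing the contracted errors gives
$$\|\theta-\theta^*\|_*\le C\varrho^H+C\sum_{h=1}^H\varrho^{h-1}\sqrt{\frac{q+t+h}{n\varrho^h}}\le C\delta.\qquad∎$$

### D. The test statistic

**Lemma 6.** *Let $n\ge\omega$. For any $S$ with $|S|\le\Delta$ and any $j\notin S\cup\{i\}$, with probability at least $1-Ce^{-t}$,*
$$cn\|r_j-\hat\Phi_j\|^2-C\omega\le T_j\le Cn\|r_j-\hat\Phi_j\|^2+C\omega.$$

*Proof.* Condition on all rounds, and assume that Lemma 3(a,b) holds for $\hat p_i$ and $\hat p_j$. The reserves run out with probability at most $2e^{-n}\le2e^{-t}$, so we may treat the counts as independent Poisson variables. Their means are $np_zr_j(z)$ and $np_z\hat\Phi_j(z)$, where $p_z=p_i(a)p_j(b)$. Put
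$$\ell_z=\mathbb EM_z,\qquad d_z=\frac{r_j(z)-\hat\Phi_j(z)}{r_j(z)+\hat\Phi_j(z)}.$$
Both tables have bounded logarithms. Hence $\ell_z\asymp np_z$ and $\sum_z\ell_zd_z^2\asymp n\|r_j-\hat\Phi_j\|^2$.

*Step 1: one cell.* Drop the index $z$, and let $U$ be the unweighted summand in (2.4). It vanishes when $M\le1$. Given $M\ge2$, the difference $N^+-N^-$ is a sum of $M$ independent signs with mean $d$. Write it as $Md+\sqrt M\zeta$, where $\zeta$ is centered and sub-Gaussian with variance proxy 1. Then
$$U=(M-1)d^2+2\sqrt M\,d\,\zeta+(\zeta^2-\mathbb E\zeta^2).$$
Use Cauchy–Schwarz, the sub-exponential bound for $\zeta^2$, and $M\le2(M-1)$. For $0\le y\le c$ they give
$$\mathbb E[e^{yU}\mid M]\le e^{2yd^2(M-1)_++Cy^2\mathbf 1\{M\ge2\}},\qquad \mathbb E[e^{-yU}\mid M]\le e^{-yd^2(M-1)_+/2+Cy^2\mathbf 1\{M\ge2\}}.$$

For $0\le s\le1$,
$$\log\mathbb Ee^{s(M-1)_+}\le Cs\min(\ell,\ell^2),\qquad\log\mathbb Ee^{-s(M-1)_+}\le-cs\min(\ell,\ell^2).$$
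When $\ell\ge4$, these follow from $M-1\le(M-1)_+\le M$ and the Poisson generating function. When $\ell<4$, they follow from $\mathbb E[(M-1)_+e^M]\le C\ell^2$ and $\mathbb P(M\ge2)\ge c\ell^2$. Also $\log\mathbb Ee^{s\mathbf 1\{M\ge2\}}\le Cs\min(1,\ell^2)$. Another use of Cauchy–Schwarz gives, for $0\le y\le c_1$ with $c_1$ small,
$$\begin{aligned}\log\mathbb Ee^{yU}&\le Cyd^2\min(\ell,\ell^2)+Cy^2\min(1,\ell^2),\\ \log\mathbb Ee^{-yU}&\le-cyd^2\min(\ell,\ell^2)+Cy^2\min(1,\ell^2).\end{aligned}$$

*Step 2: summing the cells.* Put
$$\eta_z=w_z\min(1,\ell_z),\qquad\mathcal M=\sum_z\eta_z\ell_zd_z^2,\qquad\mathcal V=\sum_z\eta_z^2.$$
Apply Step 1 with $y=c_1w_zt/\omega\le c_1$. By Chernoff's bound, with probability at least $1-2e^{-t}$,
$$c\mathcal M-C(t\mathcal V/\omega+\omega)\le T_j\le C\mathcal M+C(t\mathcal V/\omega+\omega).$$
It remains to prove
$$\mathcal V\le C\omega^2/t,\qquad c\sum_z\ell_zd_z^2-C\omega\le\mathcal M\le C\sum_z\ell_zd_z^2+C\omega.\tag{D.1}$$

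*Step 3: the lower bound in (D.1).* Discard the cells that have a long letter, have a letter of probability below $\omega/(qn)$, or satisfy $np_z<t/\omega$. Their total $\ell$-mass is at most $C(q+t+\omega+q^2t/\omega)\le C\omega$. In every other cell $\tilde p_i(a)\tilde p_j(b)\le9p_z$, so $w_z\ge\max\{1,1/(9np_z)\}$. Thus $\eta_z\ge c$ there. Since $|d_z|\le1$, the lower bound follows.

*Step 4: the upper bounds in (D.1).* With $\sigma_i=\max(1,p_i/\tilde p_i)$, we have
$$\eta_z\le C\sigma_i(a)\sigma_j(b).$$
If neither letter is short, then $\eta_z\le C$. These cells contribute at most $Cq^2\le C\omega^2/t$ to $\mathcal V$, and at most $C\sum\ell_zd_z^2$ to $\mathcal M$. For the remaining cells it suffices to show $\sum\eta_z\ell_z\le C\omega$ and $\sum\eta_z^2\le C\omega^2/t$.

Suppose $t\ge q$. By Lemma 3(a), these cells have total $\ell$-mass at most $Ct$. Both bounds follow from $\eta_z\le\omega/t$ and $\eta_z^2\le(\omega/t)^2\ell_z$.

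Suppose $t<q$. Since $n\tilde p_i\ge\sqrt t$, we have $\sigma_i(a)\le1+np_i(a)/\sqrt t$. Lemma 3(b) gives $\sum_{a\text{ short}}(np_i(a))^2\le Cqt$. Together with Lemma 3(a) and $n\ge\omega$, this yields
$$\sum_a\sigma_i(a)^2\le Cq,\qquad\sum_{a\text{ short}}np_i(a)\sigma_i(a)\le C\omega,\qquad\sum_ap_i(a)\sigma_i(a)\le C.$$
The same bounds hold at $j$. The first gives $\sum\eta_z^2\le Cq^2$. The second at one position, multiplied by the third at the other, gives $\sum\eta_z\ell_z\le C\omega$. ∎

### E. Proofs of the theorems

**Proof of Theorem 1.** If $n<\omega$, then $\varepsilon\ge c$. Since $\alpha_{ij}\le\lambda$, the empty graph satisfies the claim for $C$ large.

Otherwise $\delta^2\le\omega/n\le C\varepsilon^2$. For $C_0$ large, a union bound over at most $m^{\Delta+2}$ triples gives an event of probability at least $1-\beta$ on which:

- Lemmas 3(a) and 4 hold in the last round, and Lemma 6 holds, for every $(i,S,j)$;
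- Lemma 5 holds for every $i$ with $\partial i\ne\emptyset$.

We work on this event.

*The true neighborhood is accepted.* Let $S=\partial i$. By (1.2), $\Phi_k(W^{\theta^*})=e^{\theta_k^*}$ for $k\in S$, and $\Phi_j(W^{\theta^*})=r_j$ for $j\notin S\cup\{i\}$. Lemmas 1, 4 and 5 give
$$\|\hat\Phi_k-e^{\theta_k}\|\le C\delta,\qquad\|\hat\Phi_j-r_j\|\le C\delta.$$
If $\partial i$ is empty, then $\hat\Phi_j=r_j=1$. In either case, (B.2) and Lemma 6 imply (2.5) for a sufficiently large $C_1$, which we now fix. Every position reported for $i$ therefore belongs to $\partial i$. Thus $\hat G\subseteq G$.

*Accepted sets contain all strong neighbors.* Let $S$ be any accepted set, with final parameter $\theta$. We need no convergence statement for this $S$. Put $W_k=W_k^\theta$ for $k\in S$, and $W_k\equiv1$ otherwise. For $k\in S$,
$$r_k^W-r_k=r_ke^{-\theta_k}\{\Phi_k(W^\theta)-e^{\theta_k}\}.$$
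This has norm at most $C\varepsilon$ by (2.5), (B.2) and Lemma 4. For $j\notin S\cup\{i\}$, the difference $r_j^W-r_j=\Phi_j(W^\theta)-r_j$ has norm at most $C\varepsilon$ by (2.5) and Lemmas 4 and 6.

If $A=S\cup\partial i$ is nonempty, apply Lemma 2 on $A$ with the true factors $W'_k=e^{J_{ik}}(\nu_i/p_i)^{1/|A|}$. We obtain
$$\big\|\overline{\log W_j}-\bar J_{ij}\big\|\le C\varepsilon\qquad\text{for every }j\ne i,\tag{E.1}$$
since both tables vanish for $j\notin A$. For $j\notin S$, this says $\alpha_{ij}\le C\varepsilon$. Every stronger neighbor lies in all accepted sets, and so is reported. ∎

**Proof of Theorem 2.** Let every $\nu_i$ be uniform on the first $2\lfloor q/2\rfloor$ letters. Divide the table into $L=\lfloor q/2\rfloor^2\ge q^2/9$ consecutive $2\times2$ blocks. For $s\in\{\pm1\}^L$, put
$$J^s(a,b)=\alpha\,s_{\operatorname{block}(a,b)}(-1)^{a+b}.$$
An isolated pair with this coupling has uniform marginals and strength $\alpha$. Its density is $1+\tau s_{\operatorname{block}(a,b)}(-1)^{a+b}$, where $\tau=\tanh\alpha\le\alpha$.

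(a) Choose $s$ uniformly, and place $J^s$ on one of $\lfloor m/2\rfloor$ disjoint pairs, also chosen uniformly. The $\chi^2$ divergence of the resulting law of the alignment from the uncoupled law is at most
$$\frac{\mathbb E\big(1+\tau^2s^Ts'/L\big)^N}{\lfloor m/2\rfloor}\le\frac3m\exp\Big(\min\Big\{N\alpha^2,\frac{N^2\alpha^4}{2L}\Big\}\Big),$$
where $s'$ is an independent copy of $s$. By hypothesis, either $N\alpha^2\le\frac13\log m$ or $N\alpha^2\le\frac13q\sqrt{\log m}$. The minimum is thus at most $\frac12\log m$, and the total variation distance is at most $m^{-1/4}$.

The procedure reports an edge with probability at most $\beta$ under the uncoupled law. It therefore does so with probability at most $\beta+m^{-1/4}$ under the mixture, and hence under one of its components.

(b) Place $J^s$ on $(1,2)$, with $s$ uniform. Two laws of the alignment that differ in one sign have Kullback–Leibler divergence $2N\alpha\tau/L$. By Pinsker's inequality, their total variation distance is at most $3\alpha\sqrt N/q$.

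Reveal all the other signs, and let $\mu$ be the posterior mean of the remaining one. Then $\mathbb E|\mu|$ equals this distance. The Bayes risk of the sign is $\mathbb E(1-\mu^2)\ge1-\mathbb E|\mu|\ge1-3\alpha\sqrt N/q$. Multiplying by $\alpha^2$ and averaging over the entries proves the claim. ∎

**Proof of Theorem 3.** If $n<\omega$, the bound holds for any choice of $\hat P_{ij}$. Otherwise work on the event from the proof of Theorem 1. Put
$$W^\circ=\exp\big(\bar J_{ij}+\log W_j-\overline{\log W_j}\big).$$
This is a row and column rescaling of $e^{J_{ij}}$ with bounded logarithm. By (E.1) and Lemma 4, $\|\hat W_j-W^\circ\|_w\le C\varepsilon$.

The density of $P^{\rm dir}_{ij}$ with respect to $p_i\otimes p_j$ has the form $R=W^\circ e^{u(a)+v(b)}$, with row and column means equal to 1. Normalize $\sum_bp_j(b)e^{v(b)}=1$. The row equations show that $u$ is bounded, and the column equations then show that $v$ is bounded. The same argument applies, on the observed letters, to the density $\hat R$ of $\hat P_{ij}$ with respect to $\hat p_i\otimes\hat p_j$.

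Let $\tilde R=\hat W_je^{u(a)+v(b)}$, so that $\|\tilde R-R\|_w\le C\varepsilon$. By Lemma 3(a) and (B.2), the $\hat p$-weighted row and column means of $\tilde R$ are within $C\varepsilon$ of 1 in $L^2(\hat p)$. Those of $\hat R$ equal 1.

Moreover $\hat R=\tilde Re^D$ for a bounded table $D=d_1(a)+d_2(b)$. Center $d_1$ under $\hat p_i$, so that $\|D\|_{\hat p}^2=\|d_1\|_{\hat p}^2+\|d_2\|_{\hat p}^2$. Then
$$c\|D\|_{\hat p}^2\le\langle\hat R-\tilde R,D\rangle_{\hat p}\le C\varepsilon\|D\|_{\hat p}.$$
The second inequality holds because the inner product involves only row and column means. Hence $\|\hat R-\tilde R\|_{\hat p}\le C\varepsilon$.

Finally, in $\hat P_{ij}(A\times B)=\sum_{A\times B}\hat p_i\hat p_j\hat R$, replace $\hat R$ by $\tilde R$, then $\hat p$ by $p$, then $\tilde R$ by $R$. Each replacement costs at most $C\varepsilon$, uniformly in $A$ and $B$. The result is $P^{\rm dir}_{ij}(A\times B)$. ∎
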